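# Sharp Nyström Error Bounds from the Scatter Matrix of the Quantization Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmarks for the Nyström method are often chosen by $k$-means, following a bound of Zhang, Tsang and Kwok that controls the Frobenius error by the quantization error. The quantization error is the trace of the scatter matrix $S$ of the sample-to-landmark residuals, and later refinements of the bound likewise use only the lengths of these residuals. We prove that for the Gaussian kernel the trace of $S$ can be replaced by its Frobenius norm. If the residuals are at most $h$ bandwidths long, the error is at most $\sqrt2\,h^{-2}\sinh(h^2)\|S\|_F$, for any data, any landmarks and any dimension $d$. For bounded $h$ this gains a factor of order up to $\sqrt d$, and for every $h$ the constant is within a factor $1.7$ of optimal. We also determine the optimal constant for the spectral norm up to an absolute factor. Bounds of this type hold for polynomial kernels, but for no other nonconstant continuous radial kernel that is positive definite in all dimensions.

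## 1. Introduction

A kernel machine trained on $n$ samples works with an $n\times n$ kernel matrix $K$, which soon becomes too large to store or factorize. The Nyström method (Williams & Seeger, 2001) replaces $K$ by a matrix of rank at most $m$, built from kernel values at $m$ landmark points. Its accuracy depends on where the landmarks are placed.

One family of methods takes the landmarks from the data, which amounts to selecting columns of $K$. The selection may be greedy (Fine & Scheinberg, 2001) or randomized (Drineas & Mahoney, 2005; Musco & Musco, 2017; Epperly, 2026). These methods have strong guarantees in terms of the spectrum of $K$. They are also all subject to the lower bounds of Wang and Zhang (2013) in the Frobenius and spectral norms.

A second family allows landmarks anywhere in the input space. For arbitrary landmarks, Zhang, Tsang and Kwok (2008, Proposition 3) bounded the Frobenius error by
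$$4T\sqrt{mCeT}+mCTe\,\|W^{-1}\|_F .$$
Here $e$ is the sum of squared distances from the samples to their nearest landmarks, $T$ is the largest cluster size, $C$ is a squared Lipschitz constant of the kernel, and $W$ is the landmark kernel matrix. This bound led them to $k$-means landmarks, and later clustered methods rely on it (Zhang & Kwok, 2010; Pourkamali-Anaraki & Becker, 2016).

The factors $T$ and $\|W^{-1}\|_F$ are now known to be unnecessary. Oglic and Gärtner (2017) analyzed landmarks through clustering in the feature space. Jeong, Townsend and Wang (2025) bounded each diagonal entry of the error by a multiple of the distance to the nearest landmark, or of its square for smooth kernels. For the Gaussian kernel of unit bandwidth, the diagonal estimate gives an error of at most $e$ (see Kohout, 2026, Theorem 2.6). To our knowledge this is the best available bound of its kind, and it cannot be improved as a function of $e$ alone. Faster rates are known when the landmarks fill a region (Wendland, 2005), but filling a region takes exponentially many landmarks in the dimension.

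The quantization bounds above ignore the directions of the residuals, so they must allow for all residuals being parallel. Our main finding is that the directions can be taken into account in full generality. Let $S$ be the scatter matrix of the residuals, so that $e=\operatorname{tr}S$, and let $h$ bound their lengths. For the Gaussian kernel, the error matrix $R$ satisfies
$$\|R\|_F\le\sqrt2\,\frac{\sinh h^2}{h^2}\,\|S\|_F. \tag{1}$$
The constant does not depend on $n$, $m$, the dimension $d$, the diameter of the data or the conditioning of $W$. For bounded $h$, the guarantee improves from $e$ to $O(e/\sqrt{d_F})$, where $d_F=e^2/\|S\|_F^2\in[1,d]$ is an effective dimension of the residuals. In the spectral norm it improves from $e$ to $e\,d_2^{-1+o(1)}$, where $d_2=e/\|S\|_2$, and we identify the lower-order factor up to an absolute constant.

Section 2 recalls the Nyström method and the known bound. Section 3 proves the new bounds and examines which kernels admit them. Section 4 shows that they are sharp and compares them with column selection. Section 5 concludes.

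## 2. Nyström Method

Let $x_1,\dots,x_n\in\mathbb R^d$ be the samples and $z_1,\dots,z_m\in\mathbb R^d$ the landmarks. Put $K_{ij}=k(x_i,x_j)$, $E_{ip}=k(x_i,z_p)$ and $W_{pq}=k(z_p,z_q)$. The error matrix of the Nyström approximation is
$$R=K-EW^{+}E^\top .$$
Let $c(i)$ assign a landmark to each sample. The nearest landmark is the usual choice, but any assignment is allowed. Define
$$\delta_i=x_i-z_{c(i)},\qquad h_i=\|\delta_i\|,\qquad S=\sum_i\delta_i\delta_i^\top,\qquad e=\operatorname{tr}S .$$
The Gram matrix $G_{ij}=\langle\delta_i,\delta_j\rangle$ has the same nonzero eigenvalues as $S$.

Except in Section 3.5, the kernel is $k(x,y)=\exp(-\|x-y\|^2/2)$. For bandwidth $\sigma$, divide all points by $\sigma$. Throughout, $e$ denotes the quantization error and never Euler's number.

Let $\mathcal H$ be the reproducing kernel Hilbert space, with feature map $\varphi(x)=k(x,\cdot)$. Let $P$ be the projector onto the orthogonal complement of $\varphi(z_1),\dots,\varphi(z_m)$, which is the space of functions vanishing at all landmarks. Then $R_{ij}=\langle P\varphi(x_i),P\varphi(x_j)\rangle$. Hence the principal submatrix $R_{\mathcal I}$ on an index set $\mathcal I$ satisfies
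$$\|R_{\mathcal I}\|_F=\Big\|\sum_{i\in\mathcal I}P\varphi(x_i)\otimes P\varphi(x_i)\Big\|_{\mathcal H\otimes\mathcal H}, \tag{2}$$
and
$$\|R\|_2=\sup\Big\{\sum_i f(x_i)^2:\ \|f\|_{\mathcal H}\le1,\ f(z_1)=\dots=f(z_m)=0\Big\}. \tag{3}$$

Projecting onto $\varphi(z_{c(i)})$ alone shows that $R_{ii}\le1-\exp(-h_i^2)$. This gives the known bound mentioned in the introduction:
$$\|R\|_2\le\|R\|_F\le\operatorname{tr}R\le\sum_i\big(1-\exp(-h_i^2)\big)\le e. \tag{4}$$

## 3. Error Analysis of the Nyström Method

We begin with an identity for pairs of feature vectors (Section 3.1) and deduce the Frobenius bound from it (Sections 3.2 and 3.3). The spectral norm needs a different argument (Section 3.4). We then turn to other kernels and to the choice of landmarks (Sections 3.5 and 3.6).

### 3.1. Observation

The projector $P\otimes P$ annihilates $\varphi(z_p)\otimes\varphi(y)$ for every point $y$. We take $y$ to be the reflection of the landmark through the sample, so that the pair has the sample as its midpoint. Define
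$$\Phi(x,a)=\exp(\|a\|^2)\;\varphi(x-a)\otimes\varphi(x+a).$$

**Proposition 1.** *For all $x,y,a,b\in\mathbb R^d$,*
$$\langle\Phi(x,a),\Phi(y,b)\rangle=k(x,y)^2\exp(2\langle a,b\rangle).$$
*Moreover, $(P\otimes P)\Phi(x_i,\pm\delta_i)=0$ for every $i$.*

*Proof.* By the parallelogram law,
$$k(x-a,y-b)\,k(x+a,y+b)=\exp\big(-\|x-y\|^2-\|a-b\|^2\big).$$
Multiplying by $\exp(\|a\|^2+\|b\|^2)$ gives the identity. For the second claim, one factor of $\Phi(x_i,\pm\delta_i)$ is $\varphi(x_i-\delta_i)=\varphi(z_{c(i)})$. □

The identity is the classical separation of a product of Gaussians into centre-of-mass and relative coordinates. It is useful here because it separates the positions of the samples from their residuals.

### 3.2. Approximation Error of a Sub-Kernel Matrix

**Proposition 2.** *For every index set $\mathcal I$,*
$$\|R_{\mathcal I}\|_F^2\le2\sum_{i,j\in\mathcal I}K_{ij}^2\,\sinh^2\langle\delta_i,\delta_j\rangle. \tag{5}$$

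*Proof.* Let
$$\zeta_i=\Phi(x_i,0)-\tfrac12\Phi(x_i,\delta_i)-\tfrac12\Phi(x_i,-\delta_i).$$
By Proposition 1, $(P\otimes P)\zeta_i=P\varphi(x_i)\otimes P\varphi(x_i)$. Since $P\otimes P$ is an orthogonal projector, (2) gives $\|R_{\mathcal I}\|_F\le\|\sum_{i\in\mathcal I}\zeta_i\|$.

Now expand $\langle\zeta_i,\zeta_j\rangle$ using Proposition 1. The five terms in which some second argument is $0$ sum to $-K_{ij}^2$. The other four sum to $K_{ij}^2\cosh(2G_{ij})$. Therefore $\langle\zeta_i,\zeta_j\rangle=2K_{ij}^2\sinh^2G_{ij}$, and summing over $i,j\in\mathcal I$ proves (5). □

Thus a pair of samples contributes little if the samples are far apart or if their residuals have a small inner product.

### 3.3. Approximation Error of the Complete Kernel Matrix

The next proposition is our main result. It allows some residuals to be long.

**Proposition 3.** *For $h>0$, let $S_h=\sum_{i:\,h_i\le h}\delta_i\delta_i^\top$. Then*
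$$\|R\|_F\le\sqrt2\,\frac{\sinh h^2}{h^2}\,\|S_h\|_F+\sum_{i:\,h_i>h}\big(1-\exp(-h_i^2)\big). \tag{6}$$
*In particular, (1) holds whenever all $h_i\le h$.*

*Proof.* Let $\mathcal I=\{i:h_i\le h\}$. The triangle inequality in (2) gives
$$\|R\|_F\le\|R_{\mathcal I}\|_F+\sum_{i\notin\mathcal I}R_{ii},$$
and $R_{ii}\le1-\exp(-h_i^2)$. For $i,j\in\mathcal I$ we have $|G_{ij}|\le h^2$, so
$$|\sinh G_{ij}|\le\frac{\sinh h^2}{h^2}\,|G_{ij}|.$$
Apply (5), using $K_{ij}\le1$ and $\sum_{i,j\in\mathcal I}G_{ij}^2=\|S_h\|_F^2$. □

As $h\to0$, (6) reduces to the bound in (4). With the best threshold, it is therefore never weaker than the known bound.

### 3.4. Approximation Error in the Spectral Norm

By (3), we must limit how much a function can grow between the landmarks and the samples. The first step is a covering estimate. It combines the classical greedy selection of Vitali with Gram–Schmidt orthogonalization.

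**Proposition 4.** *Let $y_1,\dots,y_n\in\mathbb R^d$, let $w_j\ge0$ with $\sum_jw_j\le1$, and let $r>0$. Put $B_i=\{j:\|y_j-y_i\|\le r\}$. There are points $o_i$ with $\|o_i-y_i\|\le2r$, and a single matrix $A\succeq0$ with $\operatorname{tr}A\le81r^2$, such that*
$$\sum_{j\in B_i}w_j\langle v,y_j-o_i\rangle^2\le v^\top Av\qquad\text{for all }i\text{ and all }v\in\mathbb R^d.$$

*Proof.* Let $V_i=\sum_{j\in B_i}w_j$. Scan the indices in order of nonincreasing $V_i$, and select $i$ if $B_i$ is disjoint from the sets already selected. Denote the selected points by $p_1,p_2,\dots$ and their values of $V$ by $\nu_1\ge\nu_2\ge\cdots$. Disjointness gives $\sum_l\nu_l\le1$. For every $i$ there is an index $l(i)$ with $\nu_{l(i)}\ge V_i$ and $\|p_{l(i)}-y_i\|\le2r$. Set $o_i=p_{l(i)}$.

Let $q_j$ be the first selected point within distance $3r$ of $y_j$. Let $\Pi_l$ be the orthogonal projector onto $\operatorname{span}(p_1,\dots,p_l)$, with $\Pi_0=0$. Define
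$$A_1=\sum_l\nu_l(\Pi_l-\Pi_{l-1}),\qquad A_2=\sum_jw_j(y_j-q_j)(y_j-q_j)^\top .$$
Then $\operatorname{tr}A_1\le1$, $\operatorname{tr}A_2\le9r^2$, and $A_1\succeq\nu_l\Pi_l$ for every $l$.

If $j\in B_i$, then $\|o_i-y_j\|\le3r$, so $q_j$ was selected no later than $o_i$. Hence $q_j-o_i$ lies in the range of $\Pi_{l(i)}$ and has length at most $6r$. Using $(a+b)^2\le3a^2+\frac32b^2$, we obtain
$$\sum_{j\in B_i}w_j\langle v,y_j-o_i\rangle^2\le3v^\top A_2v+54r^2V_i\|\Pi_{l(i)}v\|^2\le v^\top(3A_2+54r^2A_1)v .$$
Take $A=3A_2+54r^2A_1$. □

The second step bounds many directional derivatives at once. Write $\delta_i=h_iu_i$ with unit vectors $u_i$, and fix a number $L$ such that
$$L\ge1,\qquad e\le\exp(L^2)\,\|S\|_2. \tag{7}$$
For example, $L^2=\max(1,\log d_2)$ and $L^2=\max(1,\log d)$ are admissible. For $\lambda\ge0$, put
$$\omega(\lambda)=\frac{4\exp(-\lambda^2/2)}{1+\lambda}.$$

**Proposition 5.** *For all points $y_i\in\mathbb R^d$, all numbers $\lambda_i\ge0$ and all $f$ with $\|f\|_{\mathcal H}\le1$,*
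$$\Big[\sum_ih_i^2\big(|\partial_{u_i}f(y_i)|-\lambda_i|f(y_i)|-\omega(\lambda_i)\big)_+^2\Big]^{1/2}\le41L\,\|S\|_2^{1/2}.$$

*Proof.* Changing the sign of $u_i$ affects neither side, so assume $\partial_{u_i}f(y_i)\ge0$. Take any $\alpha_i\ge0$ with $\sum_i\alpha_i^2\le1$, and put $a_i=\alpha_ih_i$. By duality, it suffices to show that
$$\sum_ia_i\big(\partial_{u_i}f(y_i)-\lambda_i|f(y_i)|-\omega(\lambda_i)\big)\le41L\,\|S\|_2^{1/2}. \tag{8}$$
Apply Proposition 4 with $w_j=\alpha_j^2$ and $r=\sqrt2L$. Define
$$k_{ij}=k(y_i,y_j),\qquad\beta_i=\langle u_i,o_i-y_i\rangle,\qquad M_{ij}=\langle u_i,y_j-o_i\rangle,$$
$$Q=\sum_{i,j}a_ia_jk_{ij}\,|M_{ij}M_{ji}| .$$

*Step 1: a bound on $Q$.* We have
$$a_ia_j|M_{ij}M_{ji}|\le\tfrac12\big(\alpha_j^2h_i^2M_{ij}^2+\alpha_i^2h_j^2M_{ji}^2\big).$$
By symmetry, the pairs with $\|y_i-y_j\|\le r$ contribute at most
$$\sum_i\sum_{j\in B_i}w_j\langle\delta_i,y_j-o_i\rangle^2\le\operatorname{tr}(AS)\le81r^2\|S\|_2 .$$
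For a pair at distance $D>r$, both $|M_{ij}|$ and $|M_{ji}|$ are at most $D+2r\le3D$. Since $r^2\ge2$,
$$k_{ij}|M_{ij}M_{ji}|\le9D^2\exp(-D^2/2)\le9r^2\exp(-L^2).$$
Also $(\sum_ia_i)^2\le e$, so by (7) these pairs contribute at most $9r^2\|S\|_2$. Hence $Q\le180L^2\|S\|_2$.

*Step 2: centred derivatives.* Let $\psi_i=\partial_{u_i}\varphi(y_i)-\beta_i\varphi(y_i)\in\mathcal H$. Differentiating the kernel and using $\langle u_i,y_j-y_i\rangle=M_{ij}+\beta_i$ gives
$$\langle\psi_i,\psi_j\rangle=k_{ij}\big(\langle u_i,u_j\rangle+M_{ij}M_{ji}\big).$$
The matrix $H=(\alpha_i\alpha_jk_{ij})$ is positive semidefinite with trace at most $1$. Thus $g_1=\sum_ia_i\psi_i$ satisfies
$$\|g_1\|^2\le\operatorname{tr}(GH)+Q\le\|S\|_2+Q .$$
Put $\gamma_i=(|\beta_i|-\lambda_i)_+$ and $g_2=\sum_ia_i\gamma_i\varphi(y_i)$. Since $k>0$, inserting signs into this sum cannot increase its norm. It follows that $\sum_ia_i\gamma_i|f(y_i)|\le\|g_2\|$. As $\partial_{u_i}f(y_i)=\langle f,\psi_i\rangle+\beta_if(y_i)$, we obtain
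$$\sum_ia_i\big(\partial_{u_i}f(y_i)-\lambda_i|f(y_i)|\big)\le\|g_1\|+\|g_2\|. \tag{9}$$

*Step 3: a bound on $g_2$.* Consider $\|g_2\|^2=\sum_{i,j}a_ia_j\gamma_i\gamma_jk_{ij}$. The pairs with both $|M_{ij}|\ge\gamma_i/2$ and $|M_{ji}|\ge\gamma_j/2$ contribute at most $4Q$.

For the remaining pairs, set
$$\mu_i=\lambda_i+\gamma_i/2,\qquad s_i=\operatorname{sign}\beta_i,\qquad y_i^*=y_i+s_i\mu_iu_i.$$
If $|M_{ij}|<\gamma_i/2$, then $\gamma_i>0$ and $s_i\langle u_i,y_j-y_i\rangle\ge|\beta_i|-\gamma_i/2=\mu_i$. This implies $\|y_j-y_i^*\|^2\le\|y_j-y_i\|^2-\mu_i^2$, that is,
$$k_{ij}\le\exp(-\mu_i^2/2)\,k(y_i^*,y_j).$$
The pairs with $|M_{ji}|<\gamma_j/2$ are symmetric. All terms are nonnegative, so we may extend the inner sums to all indices:
$$\|g_2\|^2\le4Q+\sum_ia_i\cdot2\gamma_i\exp(-\mu_i^2/2)\,g_2(y_i^*).$$

For $t,\lambda\ge0$,
$$(1+\lambda)\,t\exp(-\lambda t-t^2/2)\le t\exp(-t^2/2)+\lambda t\exp(-\lambda t)<1 .$$
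Taking $t=\gamma_i/2$ shows that $2\gamma_i\exp(-\mu_i^2/2)\le\omega(\lambda_i)$. Since $g_2(y_i^*)\le\|g_2\|$, we get $\|g_2\|^2\le4Q+\|g_2\|\sum_ia_i\omega(\lambda_i)$. Therefore
$$\|g_2\|\le2\sqrt Q+\sum_ia_i\omega(\lambda_i).$$
Substituting into (9) proves (8), because $\sqrt{181}+2\sqrt{180}<41$. □

The last step integrates this inequality from each landmark to its sample. Define
$$\ell(a)=\frac{L\exp(La-a^2/2)}{1+La},\qquad0\le a\le L .$$

**Proposition 6.** *There is an absolute constant $C_0$ with the following property. If $L$ satisfies (7), all $h_i\le h$, and $\tau=\min(h,L)$, then*
$$\|R\|_2\le C_0\,\ell(\tau)^2\,\|S\|_2. \tag{10}$$

*Proof.* On $[0,L]$,
$$(\log\ell)'(a)=\frac{La(L-a)-a}{1+La}\ge-\frac1L .$$
Hence $\ell(a)\le3\ell(\tau)$ whenever $a\le\tau$.

For $s\in[0,L]$, write $t=L-s$ and set
$$q(s)=\sqrt{1+t^2}\,\exp(-t^2/2),\qquad\lambda(s)=\frac{q'(s)}{q(s)}=t-\frac t{1+t^2}\ge0 .$$
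Since $\lambda(s)^2\ge t^2-2$ and $1+\lambda(s)\ge\max(1,t)$, we have
$$\omega(\lambda(s))\le\frac{16\,q(s)}{1+t^2}\le\frac{32\,q(s)}{(1+t)^2}. \tag{11}$$

Let $f$ be as in (3), and consider an index $i$ with $a:=h_i\le L$. Put $F(s)=|f(z_{c(i)}+su_i)|$ and
$$\xi_i=\max_{0\le s\le a}\big(|\partial_{u_i}f(z_{c(i)}+su_i)|-\lambda(s)F(s)-\omega(\lambda(s))\big)_+ .$$
The function $F$ is Lipschitz, $F(0)=0$, and $F'\le\lambda F+\omega(\lambda)+\xi_i$ almost everywhere. Integrating the derivative of $F/q$ gives
$$|f(x_i)|\le q(a)\int_0^a\frac{\omega(\lambda(s))}{q(s)}\,ds+\xi_i\int_0^a\frac{q(a)}{q(s)}\,ds. \tag{12}$$
By (11), the first term of (12) is at most
$$\frac{32\,a\,q(a)}{(1+L-a)(1+L)}\le\frac{32\,a\exp(-(L-a)^2/2)}{1+L}\le32\,a\exp(-L^2/2)\,\ell(a).$$
For $s\le a$ we have $q(a)/q(s)\le\exp(La-a^2/2)\exp(-Ls/2)$. So the last integral in (12) is at most
$$\exp(La-a^2/2)\min(a,2/L)\le3a\,\ell(a)/L .$$
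Consequently,
$$|f(x_i)|\le3\ell(\tau)\,h_i\big(32\exp(-L^2/2)+3\xi_i/L\big).$$

Apply Proposition 5 with $y_i$ and $\lambda_i$ taken where the maximum defining $\xi_i$ is attained, and chosen arbitrarily if $h_i>L$. Together with (7), it yields
$$\Big[\sum_{i:\,h_i\le L}f(x_i)^2\Big]^{1/2}\le3(32+123)\,\ell(\tau)\,\|S\|_2^{1/2}.$$

Indices with $h_i>L$ occur only if $\tau=L$. They satisfy $f(x_i)^2\le1\le h_i^2/L^2$, so they contribute at most
$$L^{-2}\exp(L^2)\|S\|_2\le4\ell(L)^2\|S\|_2.$$
The result now follows from (3). □

Take $L^2=\log d_2\ge1$. The factor $\ell(\tau)^2$ is of order $\log d_2$ when $h\le1/L$. For fixed $h$, it is of order $\exp(2h\sqrt{\log d_2})=d_2^{o(1)}$. Section 4.1 shows that this growth is unavoidable.

### 3.5. Bounds Under Different Kernels

Zhang, Tsang and Kwok also considered polynomial, Laplacian and inverse distance kernels. Polynomial kernels admit a scatter bound by Schur's (1911) argument for entrywise products.

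**Proposition 7.** *Let $k(x,y)=p(\langle x,y\rangle)$, where $p(t)=\sum_jp_jt^j$ is a polynomial with nonnegative coefficients. If all samples and landmarks have norm at most $\rho$, then in both the Frobenius and the spectral norm*
$$\|R\|\le C_p\|S\|,\qquad C_p=p'(\rho^2)+\rho^2p''(\rho^2).$$

*Proof.* Use the feature map $\varphi(x)=\bigoplus_j\sqrt{p_j}\,x^{\otimes j}$. By telescoping, $\varphi(x_i)-\varphi(z_{c(i)})$ is the symmetrization of $\delta_i\otimes v_i$, where
$$v_i=\bigoplus_{j\ge1}\sqrt{p_j}\sum_{l=0}^{j-1}x_i^{\otimes l}\otimes z_{c(i)}^{\otimes(j-1-l)},\qquad\|v_i\|^2\le\sum_{j\ge1}p_jj^2\rho^{2j-2}=C_p .$$
Symmetrization and $P$ are contractions. Hence $0\preceq R\preceq G\circ V$, where $V$ is the Gram matrix of the $v_i$ and $\circ$ is the entrywise product.

The Frobenius bound follows from $|V_{ij}|\le C_p$. For the spectral bound, every unit vector $\alpha$ satisfies
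$$\alpha^\top(G\circ V)\alpha=\operatorname{tr}\big(G(\alpha\alpha^\top\circ V)\big)\le C_p\|G\|_2. \qquad\square$$

For the other radial kernels no such improvement exists. From here on, $\mathbf b_1,\dots,\mathbf b_n$ denotes the standard basis of $\mathbb R^n$.

**Proposition 8.** *Let $k(x,y)=\kappa(\|x-y\|^2)$ be continuous and positive definite in every dimension, with $\kappa(0)=1$. Suppose $k$ is neither Gaussian nor constant, and fix $h>0$. For the samples $x_i=h\mathbf b_i$ and a single landmark at the origin,*
$$\|S\|_F=h^2\sqrt n\qquad\text{but}\qquad\|R\|_F\ge\|R\|_2\ge c_0n,$$
*where $c_0>0$ does not depend on $n$.*

*Proof.* By the theorem of Schoenberg (1938), $\kappa(t)=\mathbb E\exp(-t\Theta)$ for a random variable $\Theta\ge0$. By assumption, $\Theta$ is not constant. Direct computation gives $R=(1-\kappa(2h^2))I+c_0\mathbf 1\mathbf 1^\top$, where
$$c_0=\kappa(2h^2)-\kappa(h^2)^2=\operatorname{Var}\big(\exp(-h^2\Theta)\big)>0. \qquad\square$$

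This covers the Laplacian and inverse distance kernels. Their error can be proportional to $e$ even when the residuals are mutually orthogonal.

### 3.6. Sampling Procedure

Fix a partition with cluster sizes $n_p$ and cluster means $\bar x_p$. For any landmarks,
$$S=\sum_i(x_i-\bar x_{c(i)})(x_i-\bar x_{c(i)})^\top+\sum_pn_p(\bar x_p-z_p)(\bar x_p-z_p)^\top .$$
The centroid step of $k$-means therefore minimizes $S$ in the positive semidefinite order, and with it both $\|S\|_F$ and $\|S\|_2$. The new guarantees apply to the algorithm of Zhang, Tsang and Kwok unchanged, after any number of iterations. For a given threshold, (6) can be evaluated in $O(nd^2)$ time without forming $K$, $E$ or $W$.

Their experiments set $2\sigma^2$ equal to the mean squared distance from the samples to the sample mean. With that choice, centroid landmarks satisfy $e/n\le2$ in our units, so the root mean square residual is at most $\sqrt2$.

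## 4. Examples

We evaluate the bounds on configurations that can be analyzed exactly. No numerical experiments are reported.

### 4.1. Sharpness of the Constants

**Proposition 9.** *Let $h>0$.*

*(i) There is a configuration with all $h_i\le h$, $S\ne0$, and*
$$\|R\|_F\ge0.84\,\frac{\sinh h^2}{h^2}\,\|S\|_F .$$

*(ii) Let $n\ge3$, $L=\sqrt{\log n}$ and $\tau=\min(h,L)$. There is a configuration in $\mathbb R^n$ with all $h_i\le h$, $d_2=n$, and*
$$\|R\|_2\ge\tfrac25\,\ell(\tau)^2\,\|S\|_2 .$$

*Proof.* For $0<s\le\rho$, take $z_i=\rho\mathbf b_i$, $x_i=(\rho-s)\mathbf b_i$ and $c(i)=i$. Each sample is assigned to a nearest landmark, and $S=s^2I$. Put
$$\nu=(n-1)\exp(-\rho^2),\qquad a=\exp(\rho s-s^2/2),\qquad a_0=\exp(-s^2/2).$$
The symmetric matrices $K$, $E$ and $W$ share the eigenvector $\mathbf 1$, with eigenvalues $1+\nu a^2$, $a_0+\nu a$ and $1+\nu$ respectively. Hence
$$\|R\|_2\ge1+\nu a^2-\frac{(a_0+\nu a)^2}{1+\nu}=1-a_0^2+\frac\nu{1+\nu}(a-a_0)^2. \tag{13}$$

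(i) Suppose $h\ge1$. Choose $s=h$, $\rho=2h$ and $n=\lceil\exp(4h^2)\rceil+1$. Then $\nu\ge1$, and (13) gives $\|R\|_F\ge(\exp(2h^2)-1)\sinh h^2$. On the other hand, $\|S\|_F\le h^2\sqrt{\exp(4h^2)+2}$. The claim follows because
$$\frac{\exp(2h^2)-1}{\sqrt{\exp(4h^2)+2}}>0.84\qquad\text{for }h\ge1.$$
If $h<1$, then $0.84\,h^{-2}\sinh h^2<0.99$. One sample at distance $s$ from one landmark has $\|R\|_F/\|S\|_F=(1-\exp(-s^2))/s^2$, which exceeds $0.99$ for small $s$.

(ii) Choose $s=\tau$ and $\rho=L$. Then $\nu\ge2/3$, and
$$a-a_0=a\big(1-\exp(-L\tau)\big)\ge\frac{aL\tau}{1+L\tau}=\tau\,\ell(\tau).$$
Substitute this into (13). □

Thus (1) is optimal within a factor $\sqrt2/0.84<1.7$, and (10) is optimal within an absolute factor. Adding the mirror images $2z_i-x_i$ as further samples doubles $S$, cannot reduce the error, and makes every landmark the centroid of its cluster. Up to a factor $2$, both lower bounds therefore hold at fixed points of $k$-means.

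### 4.2. Residuals Orthogonal to the Landmarks

Suppose every $\delta_i$ is orthogonal to every difference $z_p-z_q$. Then row $i$ of $E$ equals $\exp(-h_i^2/2)$ times row $c(i)$ of $W$, which gives
$$R_{ij}=K_{ij}\big(1-\exp(-G_{ij})\big).$$
Recall that $\sinh t=\frac12(1+\exp t)(1-\exp(-t))$. On every such data set with all $h_i\le h$, the bound (5) therefore overestimates $\|R\|_F$ by a factor of at most $(1+\exp h^2)/\sqrt2$.

### 4.3. Clusters with High-Dimensional Noise

Let $x_i=\mu_{c(i)}+\eta_i$, with arbitrary centres $\mu_p$ and a fixed assignment $c$. Suppose the noise vectors are independent, with $\|\eta_i\|\le h$ and $\mathbb E\,\eta_i\eta_i^\top\preceq(h^2/D)I$. Take the cluster means as landmarks. Then $h_i\le2h$ and $S\preceq\sum_i\eta_i\eta_i^\top$, so $\mathbb E\|S\|_F^2\le h^4(n+n^2/D)$. Proposition 3 gives
$$\mathbb E\|R\|_F\le\frac{\sqrt2}4\,\sinh(4h^2)\,\sqrt{n+n^2/D}.$$
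This guarantee improves as the noise dimension $D$ grows. In contrast, (4) remains of order $n$ whenever the residuals have length of order one.

Column selection cannot give a comparable guarantee. Take $x_i=\mathbf b_i$, so that $K=(1-\theta)I+\theta\mathbf 1\mathbf 1^\top$ with $\theta=\exp(-1)$. Matrices of this form underlie the lower bounds of Wang and Zhang (2013). Selecting any $s\ge1$ columns leaves the $(n-s)\times(n-s)$ Schur complement
$$(1-\theta)I+\frac{\theta(1-\theta)}{1-\theta+s\theta}\,\mathbf 1\mathbf 1^\top,$$
whose norm is at least $\theta(1-\theta)(n-s)/s$.

With a single landmark at the sample mean, (1) gives $\|R\|_F\le1.67\sqrt n$. Matching this takes $\Omega(\sqrt n)$ columns, however they are chosen. Moreover, $\operatorname{tr}R\ge(1-\theta)(n-1)$ for any single landmark, so no argument that bounds $\|R\|_F$ by $\operatorname{tr}R$ can recover this guarantee.

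## 5. Conclusion

For Gaussian and polynomial kernels, the Frobenius and spectral errors of the Nyström method are controlled by the corresponding norms of the residual scatter matrix, where earlier quantization bounds used its trace. For the Gaussian kernel we determined both optimal constants up to absolute factors. The results show that $k$-means landmarks can be accurate in high dimension even when the quantization error is large. Two questions remain open: the optimal constants for the other Schatten norms, and whether an assignment step that minimizes $\|S\|_F$ improves on $k$-means in practice.
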